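# When Is the Cost of Privacy Additive? Linear Functionals in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates for differentially private estimation often equal the non-private rate plus a total variation modulus. Asi, Duchi, Haque, Li and Ruan (2024) characterized local rates by a larger modulus, and separated it from this sum with a one-parameter family built for the given $\varepsilon$. We ask when their rate can be improved to the sum, for linear functionals in binary regression with a known design and $\varepsilon\le1$.

For $\beta$-Hölder functions on an interval, the largest ratio between the private minimax risk and the sum, over designs, functionals and $\varepsilon$, has order $1$ if $\beta\le1$ and $n^{(\beta-1)/(6\beta-4)}$ if $\beta>1$. For the uniform design on the $d$-dimensional torus and a kernel with a positive, radial, non-increasing spectrum, the ratio is bounded if and only if $d=1$ or the spectrum is doubling. Thus Matérn kernels are additive in every dimension, while Gaussian kernels are additive only in dimension one. The counterexample is built from a Besicovitch set. Finally, for a Gaussian kernel on the line and the mean response under a covariate shift from $N(0,1)$ to $N(0,V)$ with $V>2$, the ratio grows polynomially in $n$ over a range of privacy levels. The same conclusions hold for robust estimation.

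## 1. Introduction

Many optimal rates in private statistics consist of two terms. The first is the error without privacy. The second measures how far the parameter can move when a $1/(n\varepsilon)$ fraction of the population changes. Examples include the mean under moment conditions (Barber and Duchi, 2014) and the value of a Lipschitz density (Lalanne et al., 2023). In terms of the Hellinger and total variation moduli of continuity, such rates read

$$\omega_{\rm hel}(1/\sqrt n)+\omega_{\rm TV}(1/(n\varepsilon)).\tag{1}$$

When (1) is correct, sampling error and privacy can be analyzed separately. McMillan et al. (2022) proved that it is locally correct for one-parameter exponential families under regularity conditions.

Building on the optimal private tests of Canonne et al. (2019), Asi et al. (2024) showed that the general local benchmark is the modulus $\omega_\varepsilon(1/n)$ of the divergence

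$$D_\varepsilon(P,Q)=\int(p-q)\,[\log(p/q)]_{-\varepsilon}^{\varepsilon},$$

where the bracket denotes clipping to $[-\varepsilon,\varepsilon]$. In their Example 1, this modulus exceeds (1) by a factor of order $\min\{\varepsilon\sqrt n,\varepsilon^{-1/2}\}$. That example is a family of step densities that changes with $\varepsilon$. It leaves open whether the new modulus is needed in the usual models of nonparametric statistics.

Rates with more than two terms are known in private testing (Acharya et al., 2018; Kim, 2026), but there the additional terms come from mixtures over many alternatives. Vallinayagam et al. (2026) study how the complexity of a single binary test varies with the contamination and privacy levels. Our question concerns a whole model: is (1) correct for every linear functional?

### 1.1. Our contributions

We study binary regression with a known design and $\varepsilon\le1$. The *gap* is, up to universal constants, the ratio of the private minimax risk to (1). Section 2 shows that it is always $O(n^{1/6})$.

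**The largest gap for Hölder classes (Section 3).** For $\beta$-Hölder functions on $[0,1]$, we find the order of the largest gap over all designs and functionals, for every $n$ and $\varepsilon$. It is bounded when $\beta\le1$. For $\beta>1$ its order is

$$1+\min\{\varepsilon\sqrt n,\ \varepsilon^{-(\beta-1)/(2\beta-1)}\}.$$

The derivative at a point attains this order, under a design that depends on $n$ and $\varepsilon$.

**A classification of radial kernels (Section 4).** Our main result fixes the design to be uniform on the torus $\mathbb T^d$. For a kernel with a positive, radial, non-increasing spectrum, (1) is correct for all functionals exactly when $d=1$ or the spectrum is doubling. In every other case, including every infinitely differentiable such kernel with $d\ge2$, a single fixed functional has an unbounded gap. We do not prove a rate of growth.

The question is a form of *K-closedness* from interpolation theory (Pisier, 1992). The positive answer for $d=1$ rests on a theorem of Jones (1983). The negative answer adapts the construction by which Fefferman (1971) disproved the disc multiplier conjecture.

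**A polynomial gap in a fixed problem (Section 5).** Take a Gaussian kernel of any bandwidth and covariates from $N(0,1)$. For the mean response in a target population $N(0,V)$ with $V>2$, the private risk exceeds (1) by a power of $n$ when $\varepsilon=n^{-s}$ and $s$ lies in a suitable interval. The class, the design and the functional do not depend on $n$ or $\varepsilon$.

**Implications for robust estimation (Section 6).** The same gaps arise when an adversary corrupts a fraction $\tau\ge1/n$ of the sample.

### 1.2. Problem Setting

Let $\nu$ be a known distribution of covariates, and let $\mathcal F$ be a convex, symmetric set of measurable functions bounded by $1/2$. Under $P_f$, we draw $X\sim\nu$ and $Y\in\{-1,1\}$ with $\mathbb E[Y\mid X]=f(X)$. A *functional* is a linear map $\theta$ on the span of $\mathcal F$ that is bounded on $\mathcal F$.

An algorithm is $\varepsilon$-differentially private ($\varepsilon$-DP) if replacing one sample changes the probability of any output event by a factor of at most $e^\varepsilon$ (Dwork et al., 2006). The private minimax risk is

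$$\mathfrak M_{n,\varepsilon}=\inf_{\mathcal A\ \varepsilon\text{-DP}}\ \sup_{f\in\mathcal F}\ \mathbb E_{\mathcal S\sim P_f^n}|\mathcal A(\mathcal S)-\theta(f)|.$$

We write $\mathfrak M_n$ for the risk without the privacy constraint. Throughout,

$$\sigma=1/\sqrt n,\qquad \tau=1/(n\varepsilon),\qquad 0<\varepsilon\le1 .$$

Let $B_p$ be the unit ball of $L^p(\nu)$, and let $\mathcal F_{\sigma,\tau}=\mathcal F\cap(\sigma B_2+\tau B_1)$.

**Definition 1 (Additivity gap)** *Let*

$$w_2=\sup_{\mathcal F\cap\sigma B_2}\theta,\qquad w_1=\sup_{\mathcal F\cap\tau B_1}\theta,\qquad w_+=\sup_{\mathcal F_{\sigma,\tau}}\theta .$$

*The gap is $G_{n,\varepsilon}(\theta)=w_+/(w_2+w_1)$, with $0/0=1$. The model $(\mathcal F,\nu)$ is additive if $\sup_{n,\varepsilon,\theta}G_{n,\varepsilon}(\theta)<\infty$.*

The gap is at least $1/2$. By convexity, multiplying a radius by $t\ge1$ increases each of $w_2,w_1,w_+$ by a factor of at most $t$. We may therefore use any *admissible* pair, meaning $0<\sigma\le1$ and $\tau\ge\sigma^2$: taking $n=\lceil\sigma^{-2}\rceil$ and $\varepsilon=1/(n\tau)$ changes the gap by a factor of at most $2$.

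A *$K$-splitting* of $h$ is a decomposition $h=g+b$ with $g\in K(\mathcal F\cap\sigma B_2)$ and $b\in K(\mathcal F\cap\tau B_1)$. If every $h\in\mathcal F_{\sigma,\tau}$ has a $K$-splitting, then the gap is at most $K$ for every functional.

### 1.3. Preliminaries

**Hardy spaces.** The *spectrum* of a function on the torus is the support of its Fourier coefficients. We use the K-closedness of the Hardy spaces $(H^1,H^2)$ in $(L^1,L^2)$.

**Lemma 2 (Jones (1983); Pisier (1992))** *There is a universal $C$ with the following property. If $g\in L^2(\mathbb T)$, $b\in L^1(\mathbb T)$ and $g+b$ has spectrum in $[0,\infty)$, then $g+b=g'+b'$, where $g'$ and $b'$ have spectrum in $[0,\infty)$, $\|g'\|_2\le C\|g\|_2$ and $\|b'\|_1\le C\|b\|_1$.*

We also use the classical uniqueness theorem for Hardy spaces. A function in $L^2(\mathbb R)$ that vanishes on an interval, and whose Fourier transform is supported in a half-line, is zero.

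**Besicovitch sets.** We need the following form of Besicovitch's construction.

**Lemma 3 (Stein (1993), Chapter X, Theorem 1)** *For every $\eta>0$ there are an integer $J$ and rectangles $T_1,\dots,T_J\subset\mathbb R^2$ of size $1\times J^{-1}$, with unit vectors $e_j$ along their long sides, such that $|\bigcup_jT_j|<\eta$ and the translates $T_j+2e_j$ are disjoint.*

## 2. Minimax Risk and the Gap

We first relate Definition 1 to the moduli of Asi et al. (2024). Let $m(f)=\int\min\{f^2,\varepsilon|f|\}\,d\nu$.

**Lemma 4** *If $m(f)\le1/n$, then $f\in\sigma B_2+\tau B_1$. If $f\in\sigma B_2+\tau B_1$, then $m(f)\le6/n$.*

**Proof** For the first claim, split $f$ according to whether $|f|\le\varepsilon$. For the second, write $f=g+b$. At each point $|f|\le2|g|$ or $|f|\le2|b|$, so $\min\{f^2,\varepsilon|f|\}\le4g^2+2\varepsilon|b|$. ■

The likelihood ratio of $P_f$ to $P_0$ is $1+yf(x)\in[1/2,3/2]$. Hence

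$$\|P_f-P_0\|_{\rm TV}=\tfrac12\|f\|_1,\qquad d_{\rm hel}(P_f,P_0)\asymp\|f\|_2,\qquad D_\varepsilon(P_f,P_0)\asymp m(f).$$

Up to universal constants, $w_2$, $w_1$ and $w_+$ are therefore the local moduli $\omega_{\rm hel}(\sigma)$, $\omega_{\rm TV}(\tau)$ and $\omega_\varepsilon(1/n)$ at $P_0$. They also determine the minimax risks.

**Proposition 5** *We have $w_+/80\le\mathfrak M_{n,\varepsilon}\le4w_+$ and $w_2/80\le\mathfrak M_n\le2w_2$. Consequently, $G_{n,\varepsilon}\asymp\mathfrak M_{n,\varepsilon}/(\mathfrak M_n+w_1)$.*

The proof, in Appendix A, combines two known arguments. One is the duality between moduli and linear estimators (Donoho and Liu, 1991), which Rohde and Steinberger (2020) used under local privacy. The other is the coupling lower bound for private tests (Acharya et al., 2018; Canonne et al., 2019).

The next bound shows that no model in our setting has a larger gap than the example of Asi et al. (2024), up to constants.

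**Proposition 6** *We have $G_{n,\varepsilon}\le\min\{1+\varepsilon\sqrt n,\sqrt{6/\varepsilon}\}=O(n^{1/6})$.*

**Proof** Let $h\in\mathcal F_{\sigma,\tau}$. Then $\|h\|_1\le\sigma+\tau=(1+\varepsilon\sqrt n)\tau$. Since $|h|\le1$, we also have $\|h\|_2^2\le m(h)/\varepsilon\le6\sigma^2/\varepsilon$. ■

## 3. The Largest Gap for Hölder Classes

Let $\beta>0$ and $k=\lceil\beta\rceil-1$. Let $\mathcal F^\beta$ consist of the functions on $[0,1]$ with $\|f^{(j)}\|_\infty\le1/2$ for $0\le j\le k$ and $|f^{(k)}(x)-f^{(k)}(y)|\le\frac12|x-y|^{\beta-k}$.

**Theorem 7** *Let $p=(\beta-1)/(2\beta-1)$ if $\beta>1$, and let $p=0$ otherwise. For the class $\mathcal F^\beta$, all $n$ and all $\varepsilon\le1$,*

$$\sup_{\nu,\theta}G_{n,\varepsilon}(\theta)\asymp1+\min\{\varepsilon\sqrt n,\ \varepsilon^{-p}\},$$

*with constants depending only on $\beta$. For $\beta>1$ the functional $f'(0)$ attains this order, and the maximum over $\varepsilon$ has order $n^{(\beta-1)/(6\beta-4)}$.*

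**Proof** *Upper bound.* By Proposition 6, it suffices to find an $O(\varepsilon^{-p})$-splitting of each $h\in\mathcal F_{\sigma,\tau}$.

If $\beta\le1$, the clipped function $g=[h]_{-\varepsilon}^\varepsilon$ lies in $\mathcal F^\beta$. Lemma 4 gives $\|g\|_2^2\le6\sigma^2$ and $\|h-g\|_1\le6\tau$, as required.

If $\beta>1$, put $A=\varepsilon^{-p}$ and $\ell=A^2\varepsilon$. Then $\varepsilon\le\ell\le1$ and $\ell^{1-\beta}=A$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Phi(t)=t\chi(t)$ and $g=\ell\,\Phi(h/\ell)$.

For $\tilde h(y)=h(\ell y)/\ell$, the derivatives of orders $1,\dots,k$ and the Hölder seminorm of $\tilde h^{(k)}$ are at most $1$. By the chain rule, $\Phi\circ\tilde h$ has $\beta$-Hölder norm $O(1)$. Since $g(x)=\ell\,(\Phi\circ\tilde h)(x/\ell)$, both $g$ and $h-g$ lie in $O(A)\mathcal F^\beta$. Moreover,

$$g^2\le\min\{h^2,2\ell|h|\}\le2A^2\min\{h^2,\varepsilon|h|\},\qquad |h-g|\le|h|\,1\{|h|>\varepsilon\}.$$

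By Lemma 4, this is an $O(A)$-splitting.

*Lower bound.* Now let $A=\min\{\varepsilon\sqrt n,\varepsilon^{-p}\}$. We may assume $\beta>1$ and $A\ge1$. Set

$$x_1=\varepsilon/A,\qquad r=A^2\varepsilon,\qquad q_1=\frac{A^2}{n\varepsilon^2},\qquad q_2=\frac1{A^2n\varepsilon^2}.$$

Then $x_1\le r\le1$, $r^{\beta-1}\le1/A$ and $q_1,q_2\le1$. With $L=k+1$, let $\nu$ put mass $q_1/3$ at $x_1$, mass $q_2/(3L)$ at each of $r/L,2r/L,\dots,r$, and the remaining mass at $0$. Take $\theta(f)=f'(0)$.

The function $h(x)=x/2$ satisfies $m(h)\le(q_1x_1^2+\varepsilon q_2r)/3\le1/n$. Hence $w_+\ge1/2$.

Suppose $f\in\mathcal F^\beta$ and $\|f\|_1\le\tau$. Then $|f(0)|+|f(x_1)|\le3\tau/q_1=3x_1/A$. By the mean value theorem,

$$|f'(0)|\le3/A+x_1^{\min\{1,\beta-1\}}\le4/A.$$

Suppose instead that $\|f\|_2\le\sigma$. Then $|f(jr/L)|\le\sqrt{3L}\,r/A$ for $1\le j\le L$. On $[0,r]$, the degree-$k$ Taylor polynomial $Q$ of $f$ at $0$ is within $r^\beta\le r/A$ of $f$. So the polynomial $y\mapsto Q(ry)$ is $O(r/A)$ at $k+1$ fixed nodes, and its linear coefficient $rf'(0)$ is $O(r/A)$.

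Thus $w_1+w_2=O(1/A)$, which proves the lower bound. Equating $\varepsilon\sqrt n$ and $\varepsilon^{-p}$ gives the last claim. ■

## 4. Radial Kernels

The lower bound of Theorem 7 uses a very uneven design. We now take $\nu$ uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\mu:[0,\infty)\to(0,\infty)$ be non-increasing with $\sum_{k\in\mathbb Z^d}\mu(|k|)^2\le1/4$, and define

$$\|f\|_\mu^2=\sum_{k\in\mathbb Z^d}\frac{|\hat f(k)|^2}{\mu(|k|)^2},\qquad\mathcal F_\mu=\{f\text{ real and continuous}:\|f\|_\mu\le1\}.$$

This is the unit ball of the reproducing kernel Hilbert space (RKHS) whose kernel has Fourier coefficients $\mu(|k|)^2$. By Cauchy–Schwarz, its elements are bounded by $1/2$. We call $\mu$ *doubling* if $\sup_{R>0}\mu(R)/\mu(2R)<\infty$.

**Theorem 8** *Under the uniform design, $\mathcal F_\mu$ is additive if and only if $d=1$ or $\mu$ is doubling. If $d\ge2$ and $\mu$ is not doubling, there is a single functional $\theta$ with $\sup_{n,\varepsilon}G_{n,\varepsilon}(\theta)=\infty$.*

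Sobolev balls, which correspond to Matérn kernels, have $\mu(R)\propto(1+R^2)^{-s/2}$ and are doubling. A doubling function is bounded below by a power of $R$ at infinity. So no infinitely differentiable kernel is doubling, and in particular the periodic Gaussian kernel is not.

### 4.1. The additive cases

Let $h\in\mathcal F_{\sigma,\tau}$. If $\mu(0)\le\sigma$, then $\|h\|_2\le\sigma$ and there is nothing to prove. Otherwise let $N$ be the largest integer with $\mu(N)>\sigma$, and let $h_N$ be the part of $h$ with spectrum in $[-N,N]^d$. Then $\|h-h_N\|_2\le\mu(N+1)\le\sigma$. Hence $h_N=g+b$ with $\|g\|_2\le2\sigma$ and $\|b\|_1\le\tau$.

It suffices to find a real function $b'$ with

$$\|b'\|_1\le C\tau,\qquad\|h_N-b'\|_2\le C\sigma,\qquad\|h_N-b'\|_\mu\le C,\tag{2}$$

because $h=(h-b')+b'$ is then a $(C+2)$-splitting.

*Doubling spectrum.* Let $U$ be convolution with a product of de la Vallée Poussin kernels. Its multiplier takes values in $[0,1]$, equals $1$ on $[-N,N]^d$, and vanishes outside $[-2N-2,2N+2]^d$. Its norm on $L^1$ is at most $3^d$.

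Take $b'=Ub$. Then $h_N-b'=Ug$, which gives the first two bounds in (2). The third follows from

$$\|Ug\|_\mu\le\frac{2\sigma}{\mu(\sqrt d\,(2N+2))}\le\frac{2\mu(N)}{\mu(\sqrt d\,(2N+2))}\le C.$$

*Dimension one.* We find $b'$ with spectrum in $[-N,N]$. Since $\mu>\sigma$ there, the third bound in (2) will follow from the second. If $N=0$, take $b'=\int b$.

If $N\ge1$, apply Lemma 2 to $e^{2\pi iNx}h_N$. This gives $b_*$ with spectrum in $[-N,\infty)$ such that $\|b_*\|_1\le C\tau$ and $\|h_N-b_*\|_2\le C\sigma$.

Let $U_\pm$ have multiplier $(1-|k\mp N|/(2N))_+$. These operators are convolutions with modulated Fejér kernels, so they contract both $L^1$ and $L^2$. Their multipliers sum to $1$ on $[-N,N]$. The function

$$b'=U_-b_*+U_+\overline{b_*}$$

is real and has spectrum in $[-N,N]$. It satisfies $h_N-b'=U_-(h_N-b_*)+U_+\overline{(h_N-b_*)}$, and (2) follows. ■

### 4.2. A counterexample from Besicovitch sets

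When $\mu$ is not doubling, the class behaves at some scales like the functions with spectrum in a Euclidean ball. We first construct a counterexample for that idealized class. Let $S_R$ be the projection of $L^2(\mathbb R^d)$ onto the frequencies $|\xi|\le R$.

**Lemma 9** *Let $d\ge2$ and $A>0$. There are real, bounded, compactly supported functions $b$ and $\phi$ on $\mathbb R^d$ such that*

$$\langle S_1b,\phi\rangle>A\big(\|b-S_1b\|_2\,\|S_1\phi\|_2+\|b\|_1\|\phi\|_\infty\big).\tag{3}$$

Here $S_1b$ will be the hard alternative, and $\phi$ will define the functional. The two terms on the right will bound $w_2$ and $w_1$.

We place $b$ on overlapping rectangles, which makes $\|b\|_1$ small. We place $\phi$ on their disjoint translates, which keeps $\phi$ bounded. The uniqueness theorem lets the two functions nearly agree after projection, although they live in different places.

**Proof** Inequality (3) is invariant under dilation, so we may replace $S_1$ by any $S_R$. Fix $\kappa\in(0,1/4]$.

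*Step 1: profiles on the line.* Let $\Pi$ project $L^2(\mathbb R)$ onto the negative frequencies. By modulating a bump function, choose $u\in C_c^\infty(0,1)$ with $\|u\|_2=1$ and $\|u-\Pi u\|_2\le\kappa$.

The set $\{\Pi v:v\in C_c^\infty(2,3)\}$ is dense in the range of $\Pi$. Indeed, an element of the range orthogonal to this set vanishes on $(2,3)$, and hence is zero. Choose $v\in C_c^\infty(2,3)$ with $\|\Pi v-\Pi u\|_2\le1/4$. Then

$$\operatorname{Re}\langle\Pi u,v\rangle\ge\|\Pi u\|_2^2-\tfrac14>\tfrac12,\qquad\|\Pi v\|_2\le\tfrac54 .$$

Let $M=\|v\|_\infty$.

*Step 2: tubes.* Apply Lemma 3 with $\eta=(\kappa/M)^2$. If $d>2$, replace each $T_j$ by $T_j\times[0,1]^{d-2}$. Write $T_j=\{z+se_j:z\in Z_j,\ 0<s<1\}$, where the face $Z_j$ is orthogonal to $e_j$ and has $(d-1)$-dimensional volume $1/J$.

For $F\in L^2(\mathbb R)$, define $F_j(z+se_j)=F(s)$ for $z\in Z_j$ and $s\in\mathbb R$, and set $F_j=0$ elsewhere. The map $F\mapsto F_j$ multiplies inner products by $1/J$. Projection onto the half-space of frequencies $\{\xi\cdot e_j<0\}$ sends $F_j$ to $(\Pi F)_j$.

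Let $E_j(x)=e^{2\pi iRe_j\cdot x}$. The operator $\overline{E_j}S_RE_j$ projects onto the ball of radius $R$ centered at $-Re_j$. As $R\to\infty$, these balls increase to that half-space, up to a null set. Therefore

$$\overline{E_j}\,S_R(E_jF_j)\to(\Pi F)_j\quad\text{in }L^2.\tag{4}$$

*Step 3: random signs.* Let $\zeta_j$ be independent uniform signs, and put

$$b=\sum_j\zeta_jE_ju_j,\qquad\phi=\sum_j\zeta_jE_jv_j.$$

The functions $v_j$ have disjoint supports, so $\|\phi\|_\infty\le M$. The function $b$ is supported in $\bigcup_jT_j$ and $\mathbb E\|b\|_2^2=1$. By Cauchy–Schwarz, $\mathbb E\|b\|_1\le\kappa/M$.

Cross terms vanish in expectation. Hence (4) gives, as $R\to\infty$,

$$\mathbb E\langle S_Rb,\phi\rangle\to\langle\Pi u,v\rangle,\qquad\mathbb E\|b-S_Rb\|_2^2\to\|u-\Pi u\|_2^2,\qquad\mathbb E\|S_R\phi\|_2^2\to\|\Pi v\|_2^2 .$$

For large $R$ we obtain $\mathbb E\operatorname{Re}\langle S_Rb,\phi\rangle>1/2$, while the parenthesis in (3), with $S_R$ in place of $S_1$, has expectation at most $3\kappa$. So for some choice of signs, $\operatorname{Re}\langle S_Rb,\phi\rangle$ exceeds $1/(6\kappa)$ times the parenthesis.

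Finally, $S_R$ preserves real functions, so

$$\operatorname{Re}\langle S_Rb,\phi\rangle=\langle S_R\operatorname{Re}b,\operatorname{Re}\phi\rangle+\langle S_R\operatorname{Im}b,\operatorname{Im}\phi\rangle .$$

One of these two real pairs satisfies (3) with $A=1/(12\kappa)$, and $\kappa$ is arbitrarily small. ■

**Proof of Theorem 8** By Section 4.1, it remains to treat $d\ge2$ with $\mu$ not doubling.

*A large gap at one scale.* Fix $A$ and take $b,\phi$ from Lemma 9, normalized so that $\|b\|_2=1$ and $\langle S_1b,\phi\rangle=1$. Since (3) is strict, we can choose $s>\|b-S_1b\|_2$ and $t>1$ such that

$$s\|S_t\phi\|_2+\|b\|_1\|\phi\|_\infty<1/A.\tag{5}$$

The ratio $\mu(R)/\mu(tR)$ is unbounded, since otherwise iteration would show that $\mu$ is doubling. Let $R\to\infty$ along a sequence on which this ratio diverges.

For large $R$, regard $b_R=R^{d/2}b(R\,\cdot)$ and $\phi_R=R^{d/2}\phi(R\,\cdot)$ as functions on $\mathbb T^d$. Their Fourier coefficients are $R^{-d/2}\hat b(k/R)$ and $R^{-d/2}\hat\phi(k/R)$. Let $\Sigma_R$ project onto the frequencies $|k|\le R$. Because $\hat b$ and $\hat\phi$ are continuous, convergence of Riemann sums over balls gives

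$$\langle\Sigma_Rb_R,\phi_R\rangle\to1,\qquad\|\Sigma_{tR}\phi_R\|_2\to\|S_t\phi\|_2,$$

$$\|b_R-\Sigma_Rb_R\|_2^2=1-\|\Sigma_Rb_R\|_2^2\to\|b-S_1b\|_2^2 .$$

Define

$$\theta_R(f)=\langle f,\phi_R\rangle,\qquad\sigma=s\,\mu(R),\qquad\tau=\mu(R)R^{-d/2}\|b\|_1 .$$

Summability and monotonicity of $\mu$ imply $R^{d/2}\mu(R)\to0$. So $(\sigma,\tau)$ is admissible for large $R$.

The function $h=\mu(R)\Sigma_Rb_R$ lies in $\mathcal F_\mu$. For large $R$, it is within $\sigma$ in $L^2$ of $\mu(R)b_R\in\tau B_1$. Thus $w_+\ge(1-o(1))\mu(R)$.

Next, $w_1\le\tau\|\phi_R\|_\infty=\mu(R)\|b\|_1\|\phi\|_\infty$. Every $f\in\mathcal F_\mu$ satisfies $\|f-\Sigma_{tR}f\|_2\le\mu(tR)$, so

$$w_2\le\sigma\|\Sigma_{tR}\phi_R\|_2+\mu(tR)\|\phi\|_2=\mu(R)\big(s\|S_t\phi\|_2+o(1)\big).$$

By (5), all large $R$ in the sequence satisfy

$$w_+\ge\mu(R)/2,\qquad w_1+w_2\le\mu(R)/A.\tag{6}$$

*A single functional.* Write $\|\theta\|_*=\sup_{\mathcal F_\mu}|\theta|$. The formula for the coefficients of $\phi_R$ gives $\|\theta_R\|_*\le R^{-d/2}\|\phi\|_1\to0$. We construct $\theta=\sum_j\theta^{(j)}$ inductively.

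At step $j$, the sum of the earlier terms is integration against a function bounded by some $K_j$. Run the preceding construction with $A=j$, and put $c_j=1+jK_j(s+\|b\|_1)$. Let

$$\theta^{(j)}=c_j\theta_{R_j},\qquad a_j=c_j\mu(R_j),$$

where $R_j\ge1$ is so large that (6) holds and $\|\theta^{(j)}\|_*\le2^{-j}\min\{1,\min_{i<j}a_i/i\}$. The series then converges in $\|\cdot\|_*$.

At the radii $(\sigma_j,\tau_j)$ of step $j$, both $w_+$ and $w_1+w_2$ are seminorms in the functional. The earlier terms contribute at most $K_j(\sigma_j+\tau_j)\le a_j/j$ to each. The later terms contribute at most $2\sum_{i>j}\|\theta^{(i)}\|_*\le a_j/j$. For $\theta$ we therefore have

$$w_+\ge a_j(1/2-2/j),\qquad w_1+w_2\le3a_j/j.$$

The ratio tends to infinity with $j$. ■

## 5. A Polynomial Gap under Covariate Shift

Let $\nu=N(0,1)$, and let $\mathcal F$ be the ball of radius $1/2$ in the RKHS of the kernel $e^{-\lambda(x-y)^2}$ on $\mathbb R$. We estimate the mean response in a more dispersed population,

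$$\theta(f)=\mathbb E_{X\sim N(0,V)}f(X).$$

Put $z=1/(2V)$. For $a\ge z$, define

$$\gamma=\sqrt{a^2+2a\lambda},\qquad\alpha(a)=1-\frac{\operatorname{artanh}((a-z)/\gamma)}{\operatorname{artanh}(a/\gamma)}.$$

**Theorem 10** *Let $\lambda>0$ and $V>2$. For $n\ge2$ and $n^{-1/2}\le\varepsilon\le1$,*

$$\mathfrak M_n+w_1\lesssim n^{-\alpha(1/4)/2}+(n\varepsilon)^{-\alpha(1/2)},\qquad\mathfrak M_{n,\varepsilon}\gtrsim\frac{(n^{3/2}\varepsilon)^{-\alpha(3/8)/2}}{(\log n)^{1/4}},$$

*with constants depending only on $\lambda$ and $V$. Moreover, there is a nonempty open interval $I\subset(0,1/2)$ with the following property. For each $s\in I$ there is $c>0$ such that $G_{n,n^{-s}}(\theta)\ge n^c$ for all large $n$.*

The proof expands the same kernel in three Hermite bases, one for each of $w_2$, $w_1$ and $w_+$. The three exponents are compared by the next lemma, which we prove in Appendix B.

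**Lemma 11** *On $[z,\infty)$, the function $\Psi=1/\alpha$ is strictly increasing and strictly concave, and $\Psi(a)/a$ is strictly decreasing.*

**Proof of Theorem 10** Fix $a>z$. The values $a=1/4$, $3/8$ and $1/2$ qualify because $V>2$. Let $\psi_j$ be the Hermite functions, orthonormal in $L^2(dx)$ and scaled so that $\psi_0\propto e^{-\gamma x^2}$. They are uniformly bounded (Indritz, 1961). Put

$$\varphi_j(x)=e^{ax^2}\psi_j(x),\qquad\rho=\frac{\gamma-a}{\gamma+a},\qquad\Gamma=\frac{\gamma+a-z}{\gamma-a+z}.$$

Then $1<\Gamma<1/\rho$ and $\rho\Gamma=\rho^{\alpha(a)}$.

Mehler's formula gives $e^{-\lambda(x-y)^2}=C_a\sum_j\rho^j\varphi_j(x)\varphi_j(y)$ for a constant $C_a>0$ (Rasmussen and Williams, 2006, Section 4.3.1). Hence $\mathcal F$ consists of the uniformly convergent series

$$f=\sum_jt_j\varphi_j\quad\text{with}\quad\sum_jt_j^2\rho^{-j}\le C_a/4,$$

and the coefficients are $t_j=\int fe^{-ax^2}\psi_j\,dx$.

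The generating function of the Hermite polynomials yields

$$\int H_{2i}(y)e^{-qy^2}dy=\sqrt{\pi/q}\ \frac{(2i)!}{i!}\,(1/q-1)^i.$$

Apply this with $y=\sqrt{2\gamma}\,x$ and $q=(\gamma-a+z)/(2\gamma)$, so that $1/q-1=\Gamma$. We find that $\theta(\varphi_j)=0$ for odd $j$, and

$$\theta(\varphi_{2i})\asymp\Big[4^{-i}\tbinom{2i}{i}\Big]^{1/2}\Gamma^i\asymp(1+i)^{-1/4}\Gamma^i.\tag{7}$$

*Upper bounds.* Suppose $f\in\mathcal F$ has $\sup_j|t_j|\lesssim r$ for some $r\le1$. Summing two geometric series gives

$$|\theta(f)|\lesssim\sum_i\min\{r,\rho^i\}\Gamma^i\lesssim r^{\alpha(a)}.$$

For $a=1/4$, Cauchy–Schwarz gives $|t_j|\lesssim\|f\|_{L^2(\nu)}$. For $a=1/2$, the uniform bound on $\psi_j$ gives $|t_j|\lesssim\|f\|_{L^1(\nu)}$. Hence $w_2\lesssim\sigma^{\alpha(1/4)}$ and $w_1\lesssim\tau^{\alpha(1/2)}$.

*Lower bound.* Take $a=3/8$, and let $i$ be the least integer with $\rho^i\le\sqrt{\sigma\tau}$. For a small constant $c_0\le1/2$, the function $h=c_0\rho^i\varphi_{2i}$ lies in $\mathcal F$. Since $\tau\le\sigma$, we can define $x_0\ge0$ by $e^{x_0^2/4}=\sigma/\tau$. Then

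$$\int_{|x|\le x_0}h^2\,d\nu\le c_0^2\sigma\tau\int_{|x|\le x_0}\psi_{2i}^2\,e^{x^2/4}dx\le c_0^2\sigma^2.$$

By Cauchy–Schwarz,

$$\int_{|x|>x_0}|h|\,d\nu\le c_0\sqrt{\sigma\tau}\,\Big(\int_{|x|>x_0}e^{-x^2/4}dx\Big)^{1/2}\le2c_0\tau .$$

So $h\in\mathcal F_{\sigma,\tau}$, and (7) gives $w_+\gtrsim(\sigma\tau)^{\alpha(3/8)/2}(\log n)^{-1/4}$. Proposition 5 now yields both bounds in the theorem.

*Comparison.* By Lemma 11, the ratio $t=\Psi(1/2)/\Psi(1/4)$ lies in $(1,2)$. Let $s_0=1-t/2\in(0,1/2)$ and $\varepsilon=n^{-s_0}$, so that $\tau=\sigma^t$. Then

$$w_1+w_2\lesssim\sigma^{\alpha(1/4)},\qquad w_+\gtrsim\frac{\sigma^{\kappa\,\alpha(1/4)}}{(\log n)^{1/4}},\qquad\text{where }\kappa=\frac{\Psi(1/4)+\Psi(1/2)}{2\Psi(3/8)}.$$

Strict concavity gives $\kappa<1$. All three exponents are continuous in $s$, so the polynomial gap persists on an open interval around $s_0$. ■

The exponent $c$ obtained in this way can be small. We do not determine the exact private rate for this problem.

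## 6. Implications to robust statistical estimation

For $1/n\le\tau\le1$, the robust minimax risk of Asi et al. (2024) is

$$\mathfrak M^{\rm rob}_{n,\tau}=\inf_{\mathcal A}\sup_{f\in\mathcal F}\ \mathbb E_{\mathcal S\sim P_f^n}\Big[\sup_{d_{\rm ham}(\mathcal S,\mathcal S')\le n\tau}\mathbb E_{\mathcal A}|\mathcal A(\mathcal S')-\theta(f)|\Big].$$

They bound it by their modulus at $\varepsilon=1/(n\tau)$, up to logarithmic factors. In our setting no such factors are needed. We prove the following in Appendix A.

**Proposition 12** *For $1/n\le\tau\le1$, we have $w_+/80\le\mathfrak M^{\rm rob}_{n,\tau}\le4w_+$.*

Theorems 7, 8 and 10 therefore also describe when the robust risk has the order of the clean risk plus the contamination bias $w_1$. In particular, for radial kernels on $\mathbb T^d$ with $d\ge2$ and the uniform design, this holds uniformly over functionals exactly when the spectrum is doubling.

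## Appendix A. Proofs of Propositions 5 and 12

**Upper bounds.** Let $W$ be the span of $\mathcal F$. Let $q$ be the Minkowski functional of $\mathcal F$ on $W$, and let $p$ be that of $\sigma B_2+\tau B_1$ on $L^1(\nu)$. By the definition of $w_+$,

$$|\theta(f)|\le w_+\,(q(f)+p(f))\qquad\text{for }f\in W.$$

By the Hahn–Banach theorem, the map $(f,f)\mapsto\theta(f)$ extends to a linear map on $W\times L^1(\nu)$ that is bounded at $(f,g)$ by $w_+(q(f)+p(g))$.

Since $p(g)\le\min\{\|g\|_2/\sigma,\|g\|_1/\tau\}$, the second component of the extension is integration against a function $\phi$ with

$$\|\phi\|_2\le w_+/\sigma,\qquad\sup|\phi|\le w_+/\tau,\qquad\sup_{f\in\mathcal F}\Big|\theta(f)-\int f\phi\,d\nu\Big|\le w_+.$$

The statistic $\frac1n\sum_iY_i\phi(X_i)$ thus has bias and standard deviation at most $w_+$. Its sensitivity is at most $2w_+/(n\tau)=2\varepsilon w_+$.

Adding Laplace noise of scale $2w_+$ gives an $\varepsilon$-DP estimator with risk at most $4w_+$. Without noise, $n\tau$ corruptions move the statistic by at most $2w_+$, which gives the robust bound. The same argument with $\sigma B_2\subset L^2(\nu)$ gives $\mathfrak M_n\le2w_2$.

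**Lower bounds.** Let $h\in\mathcal F_{\sigma,\tau}$, $g=h\,1\{|h|\le\varepsilon\}$ and $\Delta=|\theta(h)|/20$. Lemma 4 gives $\|g\|_2^2\le6/n$ and $\|h-g\|_1\le6\tau$. Since $\chi^2(P_{g/20}\|P_0)=\|g\|_2^2/400$,

$$\|P_{g/20}^n-P_0^n\|_{\rm TV}\le\tfrac12\sqrt{e^{0.015}-1}<0.07.$$

We can also couple $P_{h/20}^n$ and $P_{g/20}^n$ with expected Hamming distance at most $0.15\,n\tau=0.15/\varepsilon$.

Replacing one sample moves the output law of an $\varepsilon$-DP algorithm by at most $\varepsilon$ in total variation. Its output laws under $P_{h/20}^n$ and $P_0^n$ are therefore within $0.22$ of each other. The two risks sum to at least $0.78\Delta$, so one of them is at least $|\theta(h)|/80$.

For robust estimation, combine the two couplings and apply Markov's inequality. With probability at least $0.78$, the sample from $P_0^n$ is a permitted corruption of the sample from $P_{h/20}^n$. The two robust risks again sum to at least $0.78\Delta$.

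For $\mathfrak M_n$, take $h\in\mathcal F\cap\sigma B_2$ and $g=h$, and use only the total variation bound. Taking suprema over $h$ completes the proofs. ■

## Appendix B. Proof of Lemma 11

For $0\le y\le a$,

$$\operatorname{artanh}\frac a\gamma-\operatorname{artanh}\frac{a-y}\gamma=\frac\gamma{2a}\int_0^y\frac{du}{\lambda+u-u^2/(2a)}.$$

Dividing the case $y=a$ by the case $y=z$ gives $\Psi=NE$, where

$$N(a)=\int_0^1\frac{a\,dv}{\lambda+a(v-v^2/2)},\qquad E(a)=\Big(\int_0^z\frac{du}{\lambda+u-u^2/(2a)}\Big)^{-1}.$$

Differentiating under the integrals shows that $E'>0$, $N''<0$ and $0<N'\le N/a$. In particular, $\Psi$ is strictly increasing.

Next, write

$$L(a):=aE(a)=\Big(\int_0^z\frac{du}{\ell_u(a)}\Big)^{-1},\qquad\ell_u(a)=a(\lambda+u)-u^2/2.$$

Each $\ell_u$ is positive and affine in $a$. By Cauchy–Schwarz,

$$L''=2L^3\Big[\Big(\int\frac{\ell_u'}{\ell_u^2}\Big)^2-\int\frac1{\ell_u}\int\frac{(\ell_u')^2}{\ell_u^3}\Big]\le0.$$

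Since $L''=2E'+aE''$, we conclude that

$$\Psi''=N''E+2N'E'+NE''\le N''E+\frac NaL''<0.$$

Finally, $\Psi(a)=1+E(a)\int_z^a(\lambda+u-u^2/(2a))^{-1}du$. This gives $\Psi(z)=1$ and $\Psi'(z)=E(z)/(\lambda+z/2)$. Because $u-u^2/(2z)<z/2$ for $u<z$, we have $E(z)<(\lambda+z/2)/z$, and so $\Psi'(z)<1/z$.

Thus $\Psi-a\Psi'$ is positive at $a=z$. Its derivative $-a\Psi''$ is positive, so it remains positive on $[z,\infty)$. Hence $\Psi(a)/a$ is strictly decreasing. ■
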